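\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand\bit[1]{\textit{\textbf{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Inefficiency Bounds for Heterogeneous Teams in a Common-Pool Resource Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Common-Pool Resource (CPR) game of Gupta, Bopardikar and Srivastava, in which $N\ge2$ heterogeneous agents divide their time between servicing tasks and reviewing them. The rate of return is concave, the constraint probability is convex, and each agent would review some tasks if nobody else did. We determine the exact worst case of the price of anarchy, of the ratio of total review admission rates, and of the latency ratio. Each is given as a function of $N$, a heterogeneity ratio $\kappa\ge1$, and the location of the peak of the expected review reward. When this location is unrestricted, the worst-case price of anarchy is $\kappa(N+1)^2/(4(N+\kappa-1))$. This replaces an earlier bound, independent of $N$, which we show to be false. The other two results sharpen the earlier bounds under weaker hypotheses. For each fixed reward design, we also determine the worst-case price of anarchy within a factor of four. For exponential designs, we find its limit as the team grows with a fixed decay rate and a fixed mean service rate.
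\end{abstract}

\begin{IEEEkeywords}
CPR game, Heterogeneous teams, Price of anarchy, Pure Nash equilibrium, Tight bounds, Utility design.
\end{IEEEkeywords}

\section{Introduction}

Many teams rely on their members to check one another's work. Time spent on checking is lost to production, and members differ in how costly this exchange is for them. A team without a central scheduler must therefore use rewards to settle who reviews and how much. Before adopting a reward scheme, its designer needs to know how much performance is lost to self-interest, and how this loss changes as the team becomes larger or more diverse.

Gupta, Bopardikar and Srivastava~\cite{gupta} modeled this situation as a Common-Pool Resource (CPR) game. Serviced tasks enter a shared pool, and the reward for a review depends on how heavily the pool is used. They showed that the game has a unique Pure Nash Equilibrium (PNE). Their main efficiency result~\cite[Theorem~3]{gupta} states upper bounds on the Price of Anarchy (PoA), on a ratio of review rates, and on a latency ratio. These bounds do not involve the team size, and no matching lower bounds are given. In this paper, we find the exact worst case of all three measures. Two of the earlier bounds can be sharpened, while the PoA bound is false and has to be replaced.

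The model is related to the fragile CPR game of Hota, Garg and Sundaram~\cite{hota}, who bound the extent to which competition increases investment in a resource and its probability of failure. Johnson \emph{et al.}~\cite{johnson} show that the PoA of symmetric concave pro-rata games is $\Omega(N)$, so linear growth of the PoA in a commons is a known phenomenon. Tsitsiklis and Xu~\cite{tsitsiklis} compare equilibrium and collusive profits in Cournot oligopolies, with bounds that are tight for affine demand. The constants $(N+1)^2/(4N)$ and $2N/(N+1)$, which appear below for homogeneous teams, are the classical profit and output ratios of the symmetric affine Cournot model. More recently, Kishor and Niyogi~\cite{kishor} studied the PoA of a queueing commons in which users split their load among heterogeneous servers.

These results do not give the worst case for a heterogeneous team. Here, each player has her own capacity, her own opportunity cost, and her own rate of converting use of the pool into reviews. Welfare is lost both because the pool is overused and because the wrong players review. Our main tool is one inequality (Lemma~\ref{lem:key}) that controls both losses, by comparing the team with a randomly chosen sub-team whose members use the pool equally. We combine it with two standard devices: the reduction of the equilibrium conditions to a scalar equation~\cite{szidarovszky}, and the replacement of a concave function by its tangent at the equilibrium, as in~\cite{johari}.

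We make four contributions. First, we extend existence and uniqueness of the PNE to a weaker participation assumption (Section~\ref{sec:pne}). Second, under this assumption, we bound the three measures and show that the bounds are exact for every team size, heterogeneity ratio and peak location (Section~\ref{sec:ineff}). Third, we determine the worst-case PoA of each fixed design within a factor of four, and its large-team limit for exponential designs (Section~\ref{sec:fixed}). Fourth, we give a counterexample to the PoA bound of~\cite{gupta} that uses the reward functions from its simulations (Section~\ref{sec:num}).

\section{Background and Problem Formulation}

This section recalls the model of~\cite{gupta} and lists our assumptions.

\subsection{Problem Description}

A team has $N\ge2$ players. Player $i$ can service tasks at a maximum rate $\mu_i^S>0$ and review them at a maximum rate $\mu_i^R>0$. Let $h_i=\mu_i^S/\mu_i^R$ and $a_i=1+h_i$, and number the players so that $a_1\le\dots\le a_N$. We call $\kappa=a_N/a_1$ the \emph{heterogeneity ratio}.

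Player $i$ selects a review admission rate $\lambda_i^R\in[0,\mu_i^R]$ and uses her remaining time to service tasks at the rate $\mu_i^S-h_i\lambda_i^R$. Write $\mu_T^S=\sum_i\mu_i^S$ and $\lambda_T^R=\sum_i\lambda_i^R$. The total service rate exceeds the total review rate by the \emph{slackness}
\[
x=\mu_T^S-\sum_{i=1}^Na_i\lambda_i^R .
\]

\subsection{The Common-Pool Resource Game}

A serviced task earns $r^S>0$. A reviewed task earns the rate of return $r^R(x)$, except that it earns nothing with the constraint probability $p(x)$. We call the pair $(r^R,p)$ a \emph{design}. The expected reward per review is
\[
G(x)=r^R(x)(1-p(x)),
\]
with $G(x)=0$ for $x\le0$. In the resulting game $\Gamma$, player $i$ has expected utility
\begin{equation}\label{eq:utility}
\tilde u_i=\mu_i^Sr^S+\lambda_i^Rf_i(x),\qquad f_i(x)=G(x)-h_ir^S .
\end{equation}

\begin{definition}[\bit{Pure Nash Equilibrium}]
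A profile of review admission rates is a PNE if no player $i$ can increase $\tilde u_i$ by changing only $\lambda_i^R$.
\end{definition}

The hypotheses of~\cite[Theorem~3]{gupta} are as follows.
\begin{itemize}
\item[(A1)] On $[0,\mu_T^S]$, the function $r^R$ is continuously differentiable, strictly decreasing and strictly concave, and $r^R(\mu_T^S)=0$.
\item[(A2)] The probability $p$ is continuous and equals $1$ for $x\le0$. On $(0,\mu_T^S]$, it is continuously differentiable, non-increasing and convex.
\item[(A3)] $f_i(\mu_T^S-a_i\mu_i^R)>0$ for every $i$.
\item[(A4)] $\min_i\mu_i^S>\mu_T^Sh_N/(Na_N)$.
\end{itemize}
Our upper bounds do not use (A4), and they need only the following weaker form of (A3).
\begin{itemize}
\item[(A3$'$)] For every $i$, there is some $\lambda\in(0,\mu_i^R]$ with $f_i(\mu_T^S-a_i\lambda)>0$.
\end{itemize}

\begin{remark}
Assumption (A3) forces $a_i\mu_i^R<\mu_T^S$, that is, $\mu_i^S<\mu_T^Sh_i/a_i$. Summing over $i$ gives $h_N>1/(N-1)$, so (A3) excludes teams that review very quickly. In contrast, any team satisfies (A3$'$) if $G\not\equiv0$ and $r^S$ is small enough.
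\end{remark}

If (A1) and (A2) hold and $G\not\equiv0$, then $G$ is strictly concave on $[0,\mu_T^S]$ and vanishes at both endpoints (Lemma~\ref{lem:concave}). We denote its maximizer by $\overline x$, and call $\theta=\overline x/\mu_T^S\in(0,1)$ the \emph{peak location}. Primes denote derivatives with respect to $x$, and $t^+=\max\{t,0\}$.

\section{Existence and Uniqueness of PNE}\label{sec:pne}

Under (A3), the following result is contained in~\cite[Theorems~1--2 and Corollary~1]{gupta}. We need it under (A3$'$).

\begin{theorem}[\bit{Unique PNE}]\label{thm:pne}
Under (A1), (A2) and (A3$'$), the game $\Gamma$ has exactly one PNE. Its slackness $x^*$ lies in $(0,\overline x)$, and
\[
\lambda_i^{R*}=\min\left\{\mu_i^R,\ \frac{f_i(x^*)^+}{a_iG'(x^*)}\right\}.
\]
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:pne}.
\end{proof}

\section{Social Welfare and Inefficiency of PNE}

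We first locate the centralized optimum relative to the PNE. We then compare the two, over all designs and for a fixed design.

\subsection{Social Welfare}

Summing~\eqref{eq:utility} over the players gives the social welfare
\begin{equation}\label{eq:welfare}
\Psi=r^Sx+\big(r^S+G(x)\big)\lambda_T^R .
\end{equation}
A maximizer of $\Psi$ is called a \emph{social welfare solution} (SW). One exists by compactness. It need not be unique, and our results hold for every choice.

\begin{lemma}[\bit{Overuse of the pool}]\label{lem:sw}
Under (A1), (A2) and (A3$'$), the slackness $\hat x$ of any social welfare solution satisfies $x^*\le\hat x<\overline x$.
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app:pne}.
\end{proof}

\subsection{Inefficiency of the PNE}\label{sec:ineff}

The three measures used in~\cite{gupta} are
\begin{gather*}
\PoA=\frac{\Psi_{SW}}{\Psi_{PNE}},\qquad
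\eta_{TRI}=\frac{(\lambda_T^R)_{SW}}{(\lambda_T^R)_{PNE}},\\
\eta_{LI}=\frac{(\sum_ia_i\lambda_i^R)_{PNE}}{(\sum_ia_i\lambda_i^R)_{SW}} .
\end{gather*}
In our notation, \cite[Theorem~3]{gupta} asserts that (A1)--(A4) imply
\begin{equation}\label{eq:old}
\PoA<\frac{a_N}{1-\theta},\quad
\eta_{TRI}<\frac{\kappa}{1-\theta},\quad
\eta_{LI}<\frac1{1-\theta}.
\end{equation}

To state our bounds, define for $1\le n\le N$
\[
K_n=\frac{n}{1+\sum_{i=N-n+2}^{N}a_1/a_i},\qquad K=\max_nK_n .
\]
Thus $a_1K_n$ is the harmonic mean of $a_1$ and the $n-1$ largest $a_i$. Since $a_1/a_i\ge1/\kappa$, we have
\begin{equation}\label{eq:Kbar}
1\le K_n\le\overline K:=\frac{N\kappa}{N+\kappa-1}\le\min\{N,\kappa\},
\end{equation}
and $K_N=\overline K$ when $a_2=\dots=a_N$. Next, let
\begin{align*}
\phi_n(\theta)&=\max_{0\le\xi\le\theta}(1-\xi)(1+n\xi)\\
&=\begin{cases}
(1-\theta)(1+n\theta),&\text{if }\theta\le\frac{n-1}{2n},\\
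(n+1)^2/(4n),&\text{otherwise},
\end{cases}
\end{align*}
and
\[
\ell=\begin{cases}
2N/(N+1),&\text{if }\kappa=1,\\
1+\kappa(N-1)/N,&\text{if }\kappa>1.
\end{cases}
\]

\begin{theorem}[\bit{Bounds on PNE inefficiency}]\label{thm:upper}
Under (A1), (A2) and (A3$'$),
\begin{gather}
\PoA\le\max_{1\le n\le N}K_n\phi_n(\theta),\qquad \eta_{TRI}\le K,\label{eq:new}\\
1\le\eta_{LI}<\min\Big\{\frac1{1-\theta},\ \ell\Big\}.\label{eq:newLI}
\end{gather}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:upper}.
\end{proof}

The factor $K_n$ is the cost of spreading reviews over $n$ players when player $1$ should do them all. The factor $\phi_n$ is the cost of overuse by $n$ players. The next theorem shows that both costs can be incurred in full in the same game.

\begin{theorem}[\bit{Tightness}]\label{thm:tight}
Fix $N\ge2$ and $\theta\in(0,1)$, and consider the $N$-player games with peak location $\theta$ that satisfy (A1)--(A3).
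\begin{enumerate}
\item[(i)] If all ratios $a_i/a_1$ are prescribed, then the suprema of $\PoA$ and $\eta_{TRI}$ equal the bounds in~\eqref{eq:new}.
\item[(ii)] If only $\kappa\ge1$ is prescribed, then
\begin{gather*}
\sup\PoA=\overline K\phi_N(\theta),\qquad\sup\eta_{TRI}=\overline K,\\
\sup\eta_{LI}=\min\{1/(1-\theta),\ \ell\}.
\end{gather*}
\item[(iii)] Imposing (A4) does not change the first two suprema in (ii). If $\kappa\le N$, it does not change the third.
\end{enumerate}
\end{theorem}
\begin{proof}
The constructions are given in Appendix~\ref{app:tight}.
\end{proof}

These suprema range over the design, $r^S$, and all service and review rates compatible with the prescribed ratios. Maximizing also over $\theta$ gives the worst-case PoA
\[
\frac{\kappa(N+1)^2}{4(N+\kappa-1)} .
\]
It is of order $N$ for fixed $\kappa$, and increases to $(N+1)^2/4$ as $\kappa\to\infty$.

\begin{remark}
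Our bound on $\eta_{TRI}$ is smaller than the one in~\eqref{eq:old} by a factor of at least $1/(1-\theta)$, and it does not depend on the design. Our bound on $\eta_{LI}$ is never larger than the one in~\eqref{eq:old}, and it stays finite as $\theta\to1$. The jump of $\ell$ at $\kappa=1$ arises because a large $r^S$ magnifies small differences between the $h_i$. The PoA bound in~\eqref{eq:old} is false, as Section~\ref{sec:num} shows.
\end{remark}

\subsection{Inefficiency of a Fixed Design}\label{sec:fixed}

A designer knows $(r^R,p)$, and may obtain a much better guarantee by using this knowledge. For $n\ge1$, let $x_n\in(0,\overline x)$ solve
\begin{equation}\label{eq:xn}
x_n+n\,\frac{G(x_n)}{G'(x_n)}=\mu_T^S .
\end{equation}
There is exactly one solution, since $G/G'$ increases continuously from $0$ to $\infty$ on $(0,\overline x)$. Concavity gives $G(x)\ge xG'(x)$, and hence $x_n\le\mu_T^S/(n+1)$. The point $x_1$ maximizes $W(x):=(\mu_T^S-x)G(x)$.

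\begin{theorem}[\bit{PoA of a fixed design}]\label{thm:fixed}
Fix $\mu_T^S$ and a design that satisfies (A1) and (A2), with $G\not\equiv0$. Whenever (A3$'$) holds,
\[
\PoA\le K\,\frac{G(\overline x)}{G(x_N)} .
\]
Let $\PoA^\star$ be the supremum of the PoA over all teams and all $r^S$ that satisfy (A3$'$), for given $N$, $\kappa$ and $\mu_T^S$. Then
\begin{equation}\label{eq:fixed}
\overline K\,\frac{W(x_1)}{W(x_N)}\le\PoA^\star\le\overline K\,\frac{G(\overline x)}{G(x_N)},
\end{equation}
and the two bounds differ by a factor of at most $\min\{4,1/(1-\theta)\}$.
\end{theorem}

\begin{corollary}[\bit{Exponential designs}]\label{cor:exp}
Let $r^R(x)=A(1-e^{B(x-\mu_T^S)})$ and $p(x)=e^{-Bx}$ on $[0,\mu_T^S]$, where $A,B>0$. Under (A3$'$),
\[
\PoA<K\Big(1+\frac{N+1}{B\mu_T^S}\Big).
\]
If $\kappa$ is fixed, $N\to\infty$ and $B\mu_T^S/N\to\alpha\in(0,\infty)$, then $\PoA^\star\to\kappa(1+1/\alpha)$.
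\end{corollary}
\begin{proof}
Both results are proved in Appendix~\ref{app:fixed}.
\end{proof}

For these designs $\theta=1/2$, and \cite[Example~1]{gupta} states that $\PoA<2a_N$. If $B\mu_T^S\ge N+1$, Corollary~\ref{cor:exp} gives the stronger bound $\PoA<2K\le2a_N/a_1$. Thus the PoA does stay bounded in large teams of bounded heterogeneity, provided that $B$ times the mean service rate $\mu_T^S/N$ stays away from zero.

\section{Numerical Illustrations}\label{sec:num}

The following examples can be checked by hand.

\medskip\noindent
\textbf{Example 1 (Failure of the PoA bound in~\eqref{eq:old}):}
Take the exponential design with $A=5$ and $B=1/2$, as in~\cite[Section~VI]{gupta}. Let $N\ge4$, $\mu_i^S=\mu_i^R=2/N$ and $r^S=1/N$. Then $\mu_T^S=2$, $a_i=2$ and $\overline x=1$, so~\eqref{eq:old} asserts that $\PoA<4$. We have
\begin{align*}
G(1)&=5(1-e^{-1/2})^2>0.77,\\
G'(0^+)&=2.5(1-e^{-1})<1.6 .
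\end{align*}
Assumption (A3) holds, since concavity gives $G(2-4/N)\ge(4/N)G(1)>1/N$. Assumption (A4) reads $2/N>1/N$.

By Theorem~\ref{thm:pne}, all players use the same rate $\lambda$ at the PNE, and $0<x^*<1$ gives $0<\lambda<1/N$. The capacities do not bind, so $f_i(x^*)=2\lambda G'(x^*)<3.2/N$. Hence
\[
\Psi_{PNE}=2/N+N\lambda f_i(x^*)<5.2/N .
\]
The profile $\lambda_i^R=1/(2N)$ has $x=1$ and welfare above $G(1)/2>0.385$. Therefore $\PoA>N/14$, which contradicts~\eqref{eq:old} for every $N\ge56$.

The error in~\cite{gupta} occurs in the lemma of its Appendix~F that computes the PNE of a homogeneous game. The symmetric profile is substituted into the utility before differentiation. This yields the optimality condition of the whole team, $\lambda_T^R=f_i/(a_iG')$, whereas unilateral deviations yield $\lambda_T^R=Nf_i/(a_iG')$. The conclusion drawn there, that such games have $\PoA=1$, fails as well.

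\medskip\noindent
\textbf{Example 2 (A small team):}
Let $N=6$, $a_1=3/2$, $a_N=2$ and $\theta=1/2$. The values stated in~\eqref{eq:old} for $\PoA$ and $\eta_{TRI}$ are $4$ and $8/3$. Theorem~\ref{thm:upper} and~\eqref{eq:Kbar} give $\PoA\le49/19<2.58$ and $\eta_{TRI}\le24/19<1.27$. For an exponential design with $B\mu_T^S=35$, Corollary~\ref{cor:exp} gives $\PoA<1.52$.

\section{Conclusions and Future Directions}

We determined the worst case of three inefficiency measures for the service-and-review game with concave returns, in terms of the team size, the heterogeneity ratio and the peak location. The worst-case PoA is the product of a misallocation factor and an overuse factor, and the latter grows linearly with the team size. A sufficiently steep exponential design keeps the overuse factor bounded.

Some finer questions remain open. Our tightness results prescribe the ratios $a_i/a_1$ but not the value of $a_1$, and the latency bound is shown to be tight only when $\kappa$ alone is prescribed. It would also be useful to close the gap in~\eqref{eq:fixed}, and to find the design that maximizes equilibrium throughput under a budget on rewards.

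\appendix

Dividing all rates by $\mu_T^S$, and rescaling the arguments of $r^R$ and $p$ accordingly, multiplies all utilities by one constant. We therefore assume from now on that $\mu_T^S=1$, so that $\overline x=\theta$. We write $r=r^S$ and $w_i=1/a_i$. The \emph{load} of player $i$ is $y_i=a_i\lambda_i^R$, and her \emph{capacity} is $c_i=a_i\mu_i^R=\mu_i^S+\mu_i^R$. Then $y_i\in[0,c_i]$, $\sum_ic_i>1$, and
\[
x=1-\sum_iy_i,\qquad \tilde u_i=\mu_i^Sr+w_iy_if_i(x).
\]

\subsection{Proofs of Theorem~\ref{thm:pne} and Lemma~\ref{lem:sw} [PNE and social welfare solution]}\label{app:pne}

Two lemmas confine both solutions to the interval on which $G$ is increasing.

\begin{lemma}[\bit{Concavity of the expected reward}]\label{lem:concave}
Suppose that (A1) and (A2) hold and $G\not\equiv0$. Then $G$ is continuous and strictly concave on $[0,1]$, continuously differentiable on $(0,1]$, and $G(0)=G(1)=0$.
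\end{lemma}
\begin{proof}
This is essentially~\cite[Lemma~3]{gupta}. We give a proof that avoids second derivatives. The function $q=1-p$ is concave and non-decreasing on $[0,1]$, with $q(0)=0$ and $q\not\equiv0$. Hence $q>0$ on $(0,1]$. In $G'=(r^R)'q+r^Rq'$, the first term is strictly decreasing, because $(r^R)'$ is non-positive and strictly decreasing. The second term is a product of non-negative non-increasing functions. Thus $G'$ is strictly decreasing. The other claims are immediate.
\end{proof}

Assumption (A3$'$) implies that $G\not\equiv0$ and that $f_i(\theta)>0$ for every $i$.

\begin{lemma}[\bit{Improving deviations}]\label{lem:interior}
Assume (A1), (A2) and (A3$'$). At any profile with $x\notin(0,\theta)$, some player has a deviation that strictly increases both her utility and $\Psi$.
\end{lemma}
\begin{proof}
\textbf{Case 1:} $x\le0$. Some player has $y_i>0$, and $f_i(x)=-h_ir<0$. She gains by switching to $y_i=0$. Nobody loses, since $G$ cannot fall below $G(x)=0$.

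\smallskip\noindent
\textbf{Case 2:} $x=\theta$. Since $\sum_ic_i>1$, some player has $y_i<c_i$. As $G'(\theta)=0$, the derivatives of $\tilde u_i$ and $\Psi$ with respect to $y_i$ both equal $w_if_i(\theta)>0$.

\smallskip\noindent
\textbf{Case 3:} $x>\theta$. Choose $i$ with $y_i<c_i$, and raise $y_i$ until it reaches $c_i$ or the slackness reaches $\theta$. The new slackness $\tilde x\in[\theta,x)$ satisfies $G(\tilde x)>G(x)$, so no other player loses. If $\tilde x=\theta$, then $f_i(\tilde x)>0$. Otherwise $\theta<\tilde x\le1-c_i\le1-a_i\lambda$, with $\lambda$ as in (A3$'$), and so $f_i(\tilde x)\ge f_i(1-a_i\lambda)>0$. Player $i$ now has a larger load and a larger, positive incentive $f_i$, so she gains.
\end{proof}

For $x\in(0,\theta)$, define
\[
\beta_i(x)=\min\Big\{c_i,\frac{f_i(x)^+}{G'(x)}\Big\},\quad
\Phi(x)=x+\sum_i\beta_i(x).
\]
Each $\beta_i$ is continuous and non-decreasing, vanishes near $0$, and equals $c_i$ near $\theta$. Hence $\Phi$ is strictly increasing, and $\Phi(x)=1$ has exactly one solution $x^*$.

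\begin{proof}[Proof of Theorem~\ref{thm:pne}]
By Lemma~\ref{lem:interior}, a PNE has $x\in(0,\theta)$. There,
\[
\partial\tilde u_i/\partial y_i=w_i\big(f_i(x)-y_iG'(x)\big),
\]
so the first-order conditions on $[0,c_i]$ are equivalent to $y_i=\beta_i(x)$. The only candidate is therefore $y_i^*=\beta_i(x^*)$.

Consider a feasible deviation from $y_i^*$ to $y_i^*+t$, and let $s=G'(x^*)$. If $t>x^*$, then $(y_i^*+t)f_i(x^*-t)\le0\le y_i^*f_i(x^*)$. Otherwise, concavity gives
\begin{align*}
&(y_i^*+t)f_i(x^*-t)\le(y_i^*+t)\big(f_i(x^*)-st\big)\\
&\qquad=y_i^*f_i(x^*)+t\big(f_i(x^*)-sy_i^*\big)-st^2 .
\end{align*}
The middle term is non-positive by the first-order condition. Thus no deviation is profitable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sw}]
Let $z_i$ be the loads in a social welfare solution, and let $L=\sum_iw_iz_i$. By Lemma~\ref{lem:interior}, $\hat x\in(0,\theta)$. The first-order conditions for $\Psi$ are
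\begin{equation}\label{eq:kkt}
\begin{aligned}
z_i>0&\ \Rightarrow\ w_if_i(\hat x)\ge LG'(\hat x),\\
z_i<c_i&\ \Rightarrow\ w_if_i(\hat x)\le LG'(\hat x).
\end{aligned}
\end{equation}
Since $L\ge w_iz_i$, the first line gives $z_i\le\beta_i(\hat x)$ for all $i$. Hence $\Phi(\hat x)\ge1$, and $\hat x\ge x^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} [Bounds on PNE inefficiency]}\label{app:upper}

We keep the notation $y_i^*$, $z_i$ and $L$, and set
\[
Y=\sum_iy_i^*,\quad Z=\sum_iz_i,\quad\Lambda=\sum_iw_iy_i^* .
\]
Then $\eta_{TRI}=L/\Lambda$ and $\eta_{LI}=Y/Z$. By Lemma~\ref{lem:sw}, the excess load $D=Y-Z=\hat x-x^*$ satisfies
\begin{equation}\label{eq:D}
0\le\frac DY=\frac{\hat x-x^*}{1-x^*}\le\hat x<\theta .
\end{equation}
Define
\[
P=r+G(x^*),\quad\tau=\frac P{G'(x^*)},\quad d=\frac D\tau,
\]
and $\gamma_i=f_i(x^*)/P$. Since $f_i(x^*)=P-a_ir$, we have $1>\gamma_1\ge\dots\ge\gamma_N$ and, for every $i$,
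\begin{equation}\label{eq:gamma}
y_i^*=\min\{c_i,\tau\gamma_i^+\},\qquad\frac rP=w_i(1-\gamma_i).
\end{equation}
The quantity that controls both $\PoA$ and $\eta_{TRI}$ is
\[
T=\frac{\tilde L}\Lambda,\qquad\text{where }\tilde L=L+\frac{rD}P .
\]
Clearly $\eta_{TRI}\le T$. By~\eqref{eq:welfare}, $\Psi_{PNE}=rx^*+P\Lambda$. Since $r+G(\hat x)\ge P$, we also have
\begin{align*}
\Psi_{SW}&=rx^*+rD+\big(r+G(\hat x)\big)L\\
&\le rx^*+\big(r+G(\hat x)\big)\tilde L .
\end{align*}
Consequently,
\begin{equation}\label{eq:poaT}
\PoA\le\max\Big\{1,\ \frac{r+G(\hat x)}{r+G(x^*)}\,T\Big\}.
\end{equation}

\begin{lemma}[\bit{Comparison with a random sub-team}]\label{lem:key}
There is a random variable $\nu$ with values in $\{1,\dots,N\}$ such that
\[
\E\nu\ge\frac Y\tau\qquad\text{and}\qquad T\le\frac{\E\nu-d}{\E[\nu/K_\nu]} .
\]
\end{lemma}
\begin{proof}
\textbf{Case 1:} $T\le1$.

We raise every equilibrium load to the common level $\tau\gamma_1$, and add the same amounts to the optimal loads. Since $Y>0$, \eqref{eq:gamma} gives $\gamma_1>0$ and $y_i^*\le\tau\gamma_1$ for all $i$. Let $\Delta=\sum_iw_i(\tau\gamma_1-y_i^*)\ge0$. Then
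\[
\Lambda+\Delta=\tau\gamma_1\sum_iw_i=w_1\tau\gamma_1\frac N{K_N}.
\]
The numbers $z_i+\tau\gamma_1-y_i^*$ are non-negative and sum to $N\tau\gamma_1-D$. Hence, by~\eqref{eq:gamma},
\begin{align*}
\tilde L+\Delta&=\sum_iw_i(z_i+\tau\gamma_1-y_i^*)+w_1(1-\gamma_1)D\\
&\le w_1(N\tau\gamma_1-D)+w_1(1-\gamma_1)D\\
&=w_1\tau\gamma_1(N-d).
\end{align*}
Because $T\le1$,
\[
T\le\frac{\tilde L+\Delta}{\Lambda+\Delta}\le\frac{N-d}{N/K_N}.
\]
As $Y\le N\tau$, the constant $\nu=N$ has the required properties.

\medskip\noindent
\textbf{Case 2:} $T>1$.

Let $k$ be the smallest index with $y_k^*<c_k$, which exists since $Y<\sum_ic_i$. For $i<k$, we have $z_i\le c_i=y_i^*$ and $\gamma_i>0$.

\smallskip\noindent
\textbf{Step 1:} \textit{Player $k$ has a positive incentive.}

By~\eqref{eq:gamma},
\[
\tilde L-\Lambda=\sum_iw_i\gamma_i(z_i-y_i^*).
\]
The terms with $i<k$ are non-positive. If $\gamma_k\le0$, then $\gamma_i\le0$ and $y_i^*=0$ for all $i\ge k$, so the remaining terms are non-positive too. This contradicts $T>1$. Thus $\gamma_k>0$, and $y_i^*\le\tau\gamma_k=y_k^*$ for all $i\ge k$.

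\smallskip\noindent
\textbf{Step 2:} \textit{We bound $T$ in terms of normalized loads.}

Since $w_i$ is non-increasing in $i$,
\begin{align*}
L&=w_kZ+\sum_i(w_i-w_k)z_i\\
&\le w_k(Y-D)+\sum_{i<k}(w_i-w_k)y_i^* .
\end{align*}
Adding $rD/P=w_k(1-\gamma_k)D$ yields
\begin{equation}\label{eq:Ltilde}
\tilde L\le\sum_{i<k}w_iy_i^*+w_k\sum_{i\ge k}y_i^*-w_k\gamma_kD .
\end{equation}
Let $v_i=y_i^*/\tau$ for $i<k$, and $v_i=y_i^*/(\tau\gamma_k)$ for $i\ge k$. Then $v_i\in[0,1]$, $v_k=1$ and $\sum_iv_i\ge Y/\tau$. Dividing~\eqref{eq:Ltilde} and $\Lambda$ by $w_k\gamma_k\tau$, we obtain
\[
1<T\le\frac{C+\sum_{i\ge k}v_i-d}{C+\sum_{i\ge k}(w_i/w_k)v_i},
\]
where $C=\sum_{i<k}w_iv_i/(w_k\gamma_k)\ge\sum_{i<k}v_i$. The fraction exceeds $1$, so it does not decrease when $C$ is lowered to $\sum_{i<k}v_i$. After this change, the coefficient of each $v_i$ in the denominator is at least $w_i/w_1$, and the term with $i=k$ equals $1$. Therefore
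\begin{equation}\label{eq:Tv}
T\le\frac{\sum_iv_i-d}{1+\sum_{i\ne k}(w_i/w_1)v_i}.
\end{equation}

\smallskip\noindent
\textbf{Step 3:} \textit{We decompose $v$ into its level sets.}

Let $U$ be uniform on $(0,1)$, let $J=\{i:v_i\ge U\}$, and let $\nu=|J|$. Then $k\in J$, and $i\in J$ with probability $v_i$. Hence $\E\nu=\sum_iv_i\ge Y/\tau$. The denominator in~\eqref{eq:Tv} equals
\[
\E\Big[1+\sum_{i\in J\setminus\{k\}}\frac{w_i}{w_1}\Big].
\]
The sum has $\nu-1$ terms, so it is at least the sum of the $\nu-1$ smallest ratios $w_i/w_1=a_1/a_i$. The denominator is thus at least $\E[\nu/K_\nu]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1:} \textit{The bound on $\eta_{TRI}$.}

Since $d\ge0$ and $K_\nu\le K$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:TK}
\eta_{TRI}\le T\le K .
\end{equation}

\noindent
\textbf{Step 2:} \textit{The bound on the PoA.}

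Concavity gives $r+G(\hat x)\le P+DG'(x^*)=P(1+d)$. By~\eqref{eq:poaT}, it suffices to bound $(1+d)T$, because the claimed bound is at least $1$. Let $\xi=d/\E\nu$. By Lemma~\ref{lem:key} and~\eqref{eq:D}, $0\le\xi\le D/Y<\theta$. Using $(\E\nu)^2\le\E[\nu^2]$, we get
\begin{align*}
(1+d)T&\le\frac{(1-\xi)(1+\xi\E\nu)\E\nu}{\E[\nu/K_\nu]}\\
&\le\frac{\E[\nu(1-\xi)(1+\xi\nu)]}{\E[\nu/K_\nu]}\\
&\le\frac{\E[\nu\,\phi_\nu(\theta)]}{\E[\nu/K_\nu]}\le\max_nK_n\phi_n(\theta).
\end{align*}

\noindent
\textbf{Step 3:} \textit{The bounds on $\eta_{LI}$.}

Inequality~\eqref{eq:D} gives $1\le Y/Z<1/(1-\theta)$. Since $\ell>1$, we may assume that $D>0$. Let $j$ be the smallest index with $z_j<y_j^*$, and let $m=f_j(x^*)/G'(x^*)>0$. By strict concavity,
\[
f_j(\hat x)>f_j(x^*)+DG'(\hat x)\ge(m+D)G'(\hat x).
\]
Since $z_j<c_j$, \eqref{eq:kkt} gives $w_jf_j(\hat x)\le LG'(\hat x)\le w_1ZG'(\hat x)$. Hence
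\begin{equation}\label{eq:mD}
m+D<\frac{a_j}{a_1}Z .
\end{equation}
Note that $y_i^*\le m$ whenever $a_i\ge a_j$.

If $a_j=a_1$, then $Y\le Nm$, and~\eqref{eq:mD} gives $Y/N+Y-Z<Z$. Thus $Y/Z<2N/(N+1)\le\ell$.

If $a_j>a_1$, then $\kappa>1$ and $j\ge2$. By the choice of $j$, we have $D\le\sum_{i\ge j}y_i^*\le(N-1)m$. Now~\eqref{eq:mD} gives $DN/(N-1)<\kappa Z$, which is $Y/Z<\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight} [Tightness]}\label{app:tight}

We first show that the reward shapes and capacities that we need are available within the model.

\begin{lemma}[\bit{Construction of designs}]\label{lem:design}
Let $\theta\in(0,1)$, $g>0$ and $\sigma\in\{0,1\}$. There is a sequence of designs satisfying (A1) and (A2), each with peak location $\theta$, along which
\begin{align*}
G(x)&\to g+\sigma\min\{x,\theta\}&&\text{for each }x\in(0,1),\\
G'(x)&\to\sigma&&\text{for each }x\in(0,\theta).
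\end{align*}
\end{lemma}
\begin{proof}
Let $H=g+\sigma\theta$, and let $\epsilon>0$ be small. Choose continuous functions $\rho_0,\rho_1,\rho_2\ge0$, supported in $[0,\epsilon]$, $[\theta-\epsilon,\theta]$ and $[1-\epsilon,1]$ respectively, such that
\begin{gather*}
\int t\rho_0(t)\,dt=g-\frac{\epsilon\theta^2}2,\qquad\int t\rho_1(t)\,dt=\sigma\theta,\\
\int(1-t)\rho_2(t)\,dt=H-\frac{\epsilon(1-\theta)^2}2 .
\end{gather*}
With $\rho=\epsilon+\rho_0+\rho_1+\rho_2$, set
\[
G(x)=H-\int_\theta^x(x-t)\rho(t)\,dt .
\]
Then $G(0)=G(1)=0$, $G'(\theta)=0$, and $G''=-\rho<0$ on $[0,1]$. As $\epsilon\to0$, we have $\int\rho_1\to\sigma$. For fixed $x\in(0,1)$, the functions $\rho_0$ and $\rho_2$ eventually vanish between $x$ and $\theta$. The stated limits follow.

It remains to factor $G$, for each fixed $\epsilon$. Let $R(x)=1-\delta e^x$ and $Q=G/R$. As $\delta\to0$, $Q\to G$ in $C^2[0,1]$. We may therefore fix $\delta>0$ such that $R>0$ and $Q''<0$ on $[0,1]$. Since $Q(0)=Q(1)=0$, the maximizer $t_0$ of $Q$ is interior. Define
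\begin{align*}
p(x)&=1-Q(\min\{x^+,t_0\})/Q(t_0),\\
r^R(x)&=\begin{cases}Q(t_0)R(x),&x\le t_0,\\ G(x),&x\ge t_0.\end{cases}
\end{align*}
Then $r^R(1-p)=G$ on $[0,1]$. Because $Q'(t_0)=0$, both functions are continuously differentiable at $t_0$, and $G'(t_0)=Q(t_0)R'(t_0)<0$. Thus $(r^R)'$ is negative and strictly decreasing, and $p$ is convex and non-increasing on $[0,1]$. Hence (A1) and (A2) hold.
\end{proof}

\begin{lemma}[\bit{Construction of teams}]\label{lem:team}
Let $1=\omega_1\ge\dots\ge\omega_N>0$, and let $c_1,\dots,c_N\in(0,1)$ satisfy $\sum_{i\ge2}c_i<1<\sum_ic_i$. There is a team with $\mu_T^S=1$, capacities $c_i$, and $a_1/a_i=\omega_i$.

If $\omega_2=\dots=\omega_N$, $c_1>1/N$ and $c_2=\dots=c_N=c$, then this team satisfies (A4) for all $c>1/N$ sufficiently close to $1/N$.
\end{lemma}
\begin{proof}
Set
\[
w_1=\frac{\sum_ic_i-1}{\sum_i\omega_ic_i},\qquad w_i=\omega_iw_1 .
\]
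The numerator lies in $(0,c_1)$, so $w_i\in(0,1)$. The rates $\mu_i^R=w_ic_i$ and $\mu_i^S=(1-w_i)c_i$ have the required properties.

Assumption (A4) reads $\mu_i^S>(1-w_N)/N$ for all $i$. In the stated special case, it holds for $i\ge2$ whenever $c>1/N$. For $i=1$, we have $\mu_1^S=1-(N-1)(1-w_N)c$. The inequality then holds strictly at $c=1/N$, where $w_N>0$, and by continuity it holds for nearby $c$.
\end{proof}

\begin{lemma}[\bit{Inefficient teams for a fixed design}]\label{lem:lower}
Fix a design satisfying (A1) and (A2) with $G\not\equiv0$, the ratios $a_i/a_1$, and $n\in\{2,\dots,N\}$. There is a sequence of games with these data, satisfying (A3), along which
\begin{align*}
\liminf\PoA&\ge K_n\,W(x_1)/W(x_n),\\
\liminf\eta_{TRI}&\ge K_n\,W(x_1)/G(\theta).
\end{align*}
If $n=N$ and $a_2=\dots=a_N$, these games can be chosen to satisfy (A4).
\end{lemma}
\begin{proof}
Let $I=\{1\}\cup\{N-n+2,\dots,N\}$. Fix $c_1\in(1-x_1,1)$, so that $c_1>1/2$, and fix $c\in(\frac1n,\frac1{n-1})$. Give capacity $c$ to the players in $I\setminus\{1\}$, and capacity $\delta$ to those outside $I$. For small $\delta>0$, Lemma~\ref{lem:team} provides such a team. It also provides (A4) in the stated special case, if $c$ is close to $1/N$.

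Let $\delta\to0$. Then $w_1$ converges to a positive limit, so the $h_i$ stay bounded. Let $r\to0$ at the same time, keeping $0<h_ir<G(1-c_i)$ for all $i$. This ensures (A3).

The functions $\Phi$ converge locally uniformly on $(0,\theta)$ to
\[
x+\sum_{i\in I}\min\{c_i,\ G(x)/G'(x)\}.
\]
This limit is strictly increasing. It equals $1$ at $x_n$, because $G(x_n)/G'(x_n)=(1-x_n)/n<c_i$ for $i\in I$. Hence $x^*\to x_n$, and $y_i^*\to(1-x_n)/n$ for $i\in I$. It follows that
\[
\frac\Lambda{w_1}\to\frac{1-x_n}{K_n}\le\frac1{K_n},\qquad
\frac{\Psi_{PNE}}{w_1}\to\frac{W(x_n)}{K_n}.
\]
The profile in which player $1$ has load $1-x_1$ and the others have load $0$ is feasible. Together with~\eqref{eq:welfare}, this gives
\[
w_1W(x_1)\le\Psi_{SW}\le r+\big(r+G(\theta)\big)L .
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bounds follow from Theorem~\ref{thm:upper}, \eqref{eq:Kbar} and $\phi_n\le\phi_N$. We prove the lower bounds.

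\smallskip\noindent
\textbf{Step 1:} \textit{The PoA and $\eta_{TRI}$.}

Since $K_1=\phi_1(\theta)=1$, it suffices to consider $n\ge2$. Take the designs of Lemma~\ref{lem:design} with $g=1/n$ and $\sigma=1$. For each $x\in(0,\theta)$,
\[
x+nG(x)/G'(x)\to1+(n+1)x>1 .
\]
Hence $x_n\to0$. As $G$ is increasing on $(0,\theta)$, we get $\limsup W(x_n)\le1/n$. Moreover,
\[
\liminf W(x_1)\ge\sup_{0<\xi\le\theta}(1-\xi)\Big(\frac1n+\xi\Big)=\frac{\phi_n(\theta)}n .
\]
Applying Lemma~\ref{lem:lower} to each design gives $\sup\PoA\ge K_n\phi_n(\theta)$.

With $g=1$ and $\sigma=0$ instead, we have $W(x_1)/G(\theta)\to1$. Lemma~\ref{lem:lower} then gives $\sup\eta_{TRI}\ge K_n$. This proves (i). Taking $n=N$ and $a_2=\dots=a_N$ proves the claims about $\PoA$ and $\eta_{TRI}$ in (ii) and (iii).

\smallskip\noindent
\textbf{Step 2:} \textit{The ratio $\eta_{LI}$ when $\kappa>1$.}

Fix $\zeta$ with $\max\{1-\theta,1/\ell\}<\zeta<1$. It suffices to find games with $Y\to1$ and $Z\le\zeta$.

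Let $m=(1-\zeta)/(N-1)$. Apply Lemma~\ref{lem:team} with $c_1=\zeta$, and with $\omega_i=1/\kappa$ and $c_i=c\in(m,\frac1{N-1})$ for $i\ge2$. If $\kappa\le N$, then $\ell\le N$, so $\zeta>1/N>m$. In that case we choose $c$ so that (A4) holds.

Set $r=\zeta/(a_N-a_1)$, and take the designs of Lemma~\ref{lem:design} with $g=m+h_Nr$ and $\sigma=1$. Then $f_1=f_N+\zeta$, and $f_N(x)\to m+\min\{x,\theta\}$ on $(0,1)$. In particular, (A3) eventually holds. For each $x\in(0,\theta)$,
\[
\lim\Phi(x)\ge x+\zeta+(N-1)m=1+x .
\]
Hence $x^*\to0$ and $Y\to1$.

Suppose that $Z>\zeta$ along a subsequence. Then $z_i>0$ for some $i\ge2$, so~\eqref{eq:kkt} gives
\[
w_1f_1(\hat x)>w_Nf_N(\hat x)\ge LG'(\hat x).
\]
By~\eqref{eq:kkt} again, $z_1=c_1=\zeta$. Thus $L\ge w_1\zeta$ and $f_N(\hat x)\ge\kappa\zeta G'(\hat x)$. Since $\hat x<1-\zeta<\theta$, monotonicity gives
\[
f_N(1-\zeta)\ge\kappa\zeta G'(1-\zeta).
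\]
In the limit, $m+1-\zeta\ge\kappa\zeta$. This is equivalent to $\zeta\le1/\ell$, a contradiction.

\smallskip\noindent
\textbf{Step 3:} \textit{The ratio $\eta_{LI}$ when $\kappa=1$.}

Fix $\zeta$ as in Step~2. Take identical players with capacity $c\in(\frac1N,\frac1{N-1})$. Then $\mu_i^S=1/N$, so (A4) holds. Let $r=1$, and use Lemma~\ref{lem:design} with $g=1/N+h_N$ and $\sigma=1$. As before, (A3) eventually holds, $\lim\Phi(x)\ge1+x$, and $Y\to1$.

Here $L=w_NZ$. If $Z>\zeta$ along a subsequence, then~\eqref{eq:kkt} and monotonicity give $f_N(1-\zeta)\ge\zeta G'(1-\zeta)$. In the limit, $1/N+1-\zeta\ge\zeta$. This again means $\zeta\le1/\ell$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:exp} [Fixed designs]}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Since $\beta_i\le G/G'$, \eqref{eq:xn} gives $\Phi(x_N)\le1$. Hence $x_N\le x^*<\theta$, and
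\[
\frac{r+G(\hat x)}{r+G(x^*)}\le\frac{r+G(\theta)}{r+G(x_N)}\le\frac{G(\theta)}{G(x_N)} .
\]
The upper bounds now follow from~\eqref{eq:poaT}, \eqref{eq:TK} and~\eqref{eq:Kbar}. The lower bound is Lemma~\ref{lem:lower} with $n=N$ and $a_2=\dots=a_N$.

The ratio of the two bounds in~\eqref{eq:fixed} is
\begin{equation}\label{eq:gap}
\frac{(1-x_N)G(\theta)}{W(x_1)}\le\frac{G(\theta)}{W(x_1)} .
\end{equation}
We have $W(x_1)\ge W(\theta)=(1-\theta)G(\theta)$. By concavity, we also have $W(x_1)\ge W(\theta/2)\ge G(\theta)/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $b=B\mu_T^S$, computed before normalization. After normalization, and with $t=b(\frac12-x)$,
\begin{align*}
G(x)&=A(1-e^{-bx})(1-e^{-b(1-x)})\\
&=2Ae^{-b/2}\big(\cosh(b/2)-\cosh t\big).
\end{align*}
Hence $\theta=1/2$ and $G(\theta)-G(x)=G'(x)\tanh(t/2)/b$. By~\eqref{eq:xn},
\begin{equation}\label{eq:exp}
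\frac{G(\theta)}{G(x_N)}=1+\frac{N\tanh\big(b(1-2x_N)/4\big)}{b(1-x_N)} .
\end{equation}
Since $x_N\le1/(N+1)$, the right side is less than $1+(N+1)/b$. Theorem~\ref{thm:fixed} gives the first claim.

Now let $N\to\infty$ with $b/N\to\alpha$. Then $\overline K\to\kappa$, $x_N\to0$ and $b\to\infty$, so~\eqref{eq:exp} tends to $1+1/\alpha$. Also $G(x)/G(\theta)\to1$ for each $x\in(0,1)$, so $W(x_1)/G(\theta)\to1$. By~\eqref{eq:gap}, both bounds in~\eqref{eq:fixed} tend to $\kappa(1+1/\alpha)$.
\end{proof}

\end{document}
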